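# A Sharp Coverage Law for Large-Step Denoising Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

A noise-unconditioned denoiser generates by ascending one fixed multi-scale landscape. Known diversity guarantees for this ascent concern the continuous flow on a fine noise grid and require geometric conditions. We analyze the discrete iteration at every step size $\eta\le1/2$, with one noise level per step and no geometric conditions. The target density is an arithmetic mean of Gaussian kernels. We prove that the generated density dominates their *power mean* of order $1/\alpha=(1-\eta)(1-\eta/2)$, up to errors that vanish as the ambient dimension and the top noise level grow. The exponent $\alpha$ is optimal for every $\eta$. Each of $M$ separated training points is therefore reached with probability at least about $M^{-\alpha}$, using a number of steps and levels that does not grow with $M$. For the noise-conditioned iteration, DDIM, the inequality holds at every point, in every dimension, and for every bounded data distribution. It bounds the Kullback–Leibler discretization error by $(3\eta/2+O(\eta^2))$ times a mutual information.

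## 1 Introduction and Background

A denoiser trained on many noise levels, without being told the level, learns the gradient of a single log density (Zhou, Zhang and Wright, 2026a). Sampling then becomes an optimization run from a random start. Zhou, Zhang and Wright (2026b) showed that this can be a meaningful generator. Under reach, posterior-localization and landscape conditions, the gradient flow approaches the data manifold. A source–sink identity then bounds the probability of each region from below.

An optimizer, however, takes finite steps, and large steps are a main attraction of the approach. This raises the question:

> *How much of the data can gradient ascent lose when it takes only a few large steps?*

**What the flow theory leaves open.** The coverage bound of Zhou et al. (2026b) subtracts an additive noise-grid error. Their sphere certificates use 1,024 and 16,384 levels. For their 24-level grid, the error exceeds the mass of a region. They prove that the discrete update increases the objective, but leave its output probabilities undetermined. An additive bound also cannot protect a rare class whose mass is below the error.

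**A multiplicative law.** We show that discretization can, at worst, raise the weight of a data point to a fixed power,
$$\alpha=\frac{2}{(1-\eta)(2-\eta)}=1+\frac{3\eta}{2}+O(\eta^2).$$
For example, $\eta=0.2$ gives $\alpha<1.39$. Three choices produce this law:

- The step is matched to the ratio of consecutive noise levels.
- The initial variance is multiplied by $1-\eta/2$.
- The log density is corrected by a multiple of its squared gradient.

The decrease of this corrected energy bounds the volume expansion of each step. The resulting inequality holds on individual trajectories and requires no expansion in $\eta$.

**Relation to prior work.** Poisson flows (Xu et al., 2022) and Beckmann transport models (Cheuk-Kit et al., 2026) give exact autonomous transport in continuous time.

The closest discrete result without noise conditioning is due to Kadkhodaie et al. (2026). For intrinsic dimension $k$, their stochastic sampler reaches accuracy $\epsilon$ in $\widetilde O(k/\epsilon^2)$ steps when $d\ge\widetilde\Omega(k^3/\epsilon^2)$. With exact scores, we obtain $\widetilde O(k/\epsilon)$ deterministic steps when $d\ge\widetilde\Omega(k^2/\epsilon^2)$.

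With noise conditioning, the iteration is DDIM (Song et al., 2021), which Permenter and Yuan (2024) interpreted as a gradient method. Li et al. (2024) and Liang et al. (2025) proved total-variation rates $\widetilde O(d/N)$ and $\widetilde O(k/N)$ for $N$ steps. We share their starting point, a change of variables along deterministic paths. Their bounds become informative only when $N$ exceeds the relevant dimension. We know of no earlier pointwise or Kullback–Leibler guarantee for DDIM on arbitrary bounded data at large step sizes.

Stochastic samplers do have Kullback–Leibler guarantees (Benton et al., 2024), and a more elaborate sampler needs only about $\sqrt d$ queries (Chen et al., 2026). These sampling results allow estimated scores. Like Zhou et al. (2026b), we study the exact field.

Our main contributions are the following.

- **A density inequality at every step size.** Theorem 2.1 treats the conditioned iteration, and Theorem 2.2 treats ascent on the fixed landscape.
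- **Diversity without geometric conditions.** We obtain multiplicative lower bounds for endpoints and regions.
- **Step and level complexity.** Both are linear in a mutual information.
- **Sharpness.** The exponent in the density inequality cannot be reduced.

## 2 A Fixed Landscape and a Density Inequality

### 2.1 The objective and the iteration

Let $Q$ be a probability distribution on $\mathbb R^d$ whose support $\mathcal X$ lies in the ball of radius $R$ about the origin. It may be empirical or a population distribution. Fix $0<\eta\le1/2$ and put
$$\gamma=1-\eta,\qquad \theta=1-\frac\eta2,\qquad \alpha=\frac1{\gamma\theta},\qquad a=\frac\eta\gamma=\frac{\alpha(1-\gamma^2)}2 .$$
The noise levels are $\sigma_i=\gamma^i\sigma_{\max}$ for $0\le i\le N$. Write $\sigma_{\min}=\sigma_N$ and $L=\max\{1,\log(\sigma_{\max}/\sigma_{\min})\}$. Then $N\le L/\eta$ and $\alpha-1\le4\eta$. Throughout, $c$ and $C$ denote positive universal constants.

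The unconditioned denoising loss learns $\nabla\log p$, where
$$p(x)\propto\sum_{i=0}^N\sigma_i^2\int\mathcal N(x;\mu,\sigma_i^2I)\,Q(d\mu).$$
This gradient is a positive multiple of $\bar\mu(x)-x$, with
$$\bar\mu(x)=\frac{\sum_i\int\mu\,\mathcal N(x;\mu,\sigma_i^2I)\,Q(d\mu)}{\sum_i\int\mathcal N(x;\mu,\sigma_i^2I)\,Q(d\mu)} .$$
We study the normalized ascent used in the exact-score experiments of Zhou et al. (2026b):
$$x_{j+1}=x_j+\eta\,(\bar\mu(x_j)-x_j).\tag{1}$$
The *conditioned iteration* replaces $\bar\mu$ at step $j$ by the posterior mean for the single level $\sigma_j$. It is DDIM on a geometric schedule.

Let $\psi_n$ be the density of $\mathcal N(0,\theta\sigma_n^2I)$. The smoothed target and its power mean are
$$\widetilde p_n(x)=\int\psi_n(x-\mu)\,Q(d\mu),\qquad \underline p_n(x)=\left(\int\psi_n(x-\mu)^{1/\alpha}\,Q(d\mu)\right)^{\alpha}.\tag{2}$$
The second expression is the integrand in Gallager's (1965) random-coding bound.

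Unless stated otherwise, $x_0\sim\widetilde p_0$. Starting instead from $\mathcal N(0,\theta\sigma_{\max}^2I)$ changes the trajectory law by at most $R/\sigma_{\max}$ in total variation. Rare events are also preserved. Every trajectory event $E$ satisfies
$$\sqrt{-\log\mathbb P_{\rm Gauss}(E)}\le\sqrt{-\log\mathbb P(E)}+R/\sigma_{\max}.\tag{3}$$

### 2.2 A corrected energy controls volume expansion

Consider the conditioned iteration. Let $m_j$ be the posterior mean at step $j$, and let $\sigma_j^2A_j$ be the trace of the posterior covariance. Apart from the uniform contraction $\gamma^d$, this step expands volume by at most $e^{aA_j}$. Define
$$\Phi_j=\log\int e^{-\|x_j-\mu\|^2/(2\sigma_j^2)}Q(d\mu)+\frac\eta2\,\frac{\|x_j-m_j\|^2}{\sigma_j^2}.$$
The usual ascent proof for mean shift applies Jensen's inequality under the posterior *before* a step (Carreira-Perpiñán, 2007). Applying it under the posterior *after* the step gives
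$$aA_{j+1}\le\alpha\,(\Phi_j-\Phi_{j+1}).$$
The total expansion is thus controlled by the two ends of the path. The variance factor $\theta$ cancels the initial energy against the initial density, and the terminal energy produces the power mean.

**Theorem 2.1 (Conditioned iteration).** *For every $d$, every $Q$ as above, and $1\le n\le N$, the density $q_n$ of the $n$th conditioned iterate satisfies*
$$q_n(x)\ge e^{-\eta R^2/\sigma_{\max}^2}\,\underline p_n(x)\qquad\text{for all }x\in\mathbb R^d .$$

Appendix A gives the proof.

### 2.3 Removing the noise input

Iteration (1) must infer the noise level from its state. We measure the difficulty by
$$k(\sigma)=-\log\inf_{\mu\in\mathcal X}Q\big(\mathbb B(\mu,\sigma/\sqrt d)\big),$$
where $\mathbb B$ denotes a closed ball. For any $M$ equally weighted training centers, $k(\sigma)\le\log M$. For a density bounded below on a fixed compact $m$-manifold, $k(\sigma)\le m\log_+(\sqrt d/\sigma)+O(1)$.

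At large steps, the iterates need not resemble the noisy training distributions. We therefore follow trajectories *backward* from a typical target point. Every such trajectory stays where the landscape identifies the correct level.

**Theorem 2.2 (Ascent on the fixed landscape).** *Let $0<\delta\le1/2$ and $k=\max\{k(\sigma_{\min}),\log(2/\delta)\}$. Suppose $d\ge CkL$, and set*
$$\varepsilon=\frac{\eta R^2}{\sigma_{\max}^2}+CkL^2\left(\sqrt{\frac{\log(2/\delta)}{d}}+\frac{kL}{d}\right).$$
*For each $1\le n\le N$, there is a compact set $E_n$ such that $\int_{E_n}\psi_n(x-\mu)\,dx\ge1-\delta$ for every $\mu\in\mathcal X$, and iteration (1) satisfies*
$$\mathbb P[x_n\in U]\ge e^{-\varepsilon}\int_{U\cap E_n}\underline p_n(x)\,dx\qquad\text{for every Borel }U\subseteq\mathbb R^d .$$

Appendix B gives the proof. The dimension requirement is uniform in $\eta$, so it includes grids too fine for adjacent levels to be distinguished. For a finite training set, appending zero coordinates makes the second term of $\varepsilon$ arbitrarily small.

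## 3 Diversity, Complexity, and Sharpness

Statements about (1) in Sections 3.1 and 3.2 use the hypotheses and notation of Theorem 2.2. Their proofs are in Appendix C.

### 3.1 Retaining every mode and every region

The power mean is at least the contribution of any one atom. If the atoms are separated, a trajectory that comes near one of them remains there.

**Corollary 3.1 (Endpoints).** *Let $Q$ be uniform on $M$ points with pairwise distances at least $4\sigma_{\min}\sqrt d$. Run (1) indefinitely. It converges, and every training point $\mu$ satisfies*
$$\mathbb P\big[\|x_\infty-\mu\|\le\sigma_{\min}\big]\ge(1-\delta)\,e^{-\varepsilon}M^{-\alpha}.$$

For fixed $\delta$ and $\sigma_{\max}\ge R$, the bound is $M^{-\alpha-o(1)}$ as $M\to\infty$ once $d\gg L^3\log M+L^4$.

For general data, we apply Theorem 2.2 at an intermediate level and bound the subsequent motion. Write $U^{-r}=\{\mu:\operatorname{dist}(\mu,U^c)>r\}$.

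**Corollary 3.2 (Regional coverage).** *Suppose also that $N\le e^d$. For every $1\le n\le N$ and every Borel $U$,*
$$\mathbb P[x_N\in U]\ge(1-\delta)\,e^{-\varepsilon-(\alpha-1)(k(\sigma_n)+3)}\,Q\big(U^{-C\sigma_n\sqrt{dL}}\big).$$

No error is subtracted, so the bound is positive whenever the interior of the region has positive mass. The step-size loss involves the complexity at the chosen resolution $\sigma_n$, which can be much smaller than $k(\sigma_{\min})$.

### 3.2 The number of steps and noise levels

Let $\mathcal I$ be the mutual information between $\mu\sim Q$ and $\mu+\sqrt\theta\,\sigma_{\min}G$, with $G$ an independent standard Gaussian. Then $\mathcal I\le k(\sigma_{\min})+1$.

**Corollary 3.3 (Sampling accuracy).** *Iteration (1) satisfies*
$$\operatorname{TV}(P_{x_N},\widetilde p_N)\le(\alpha-1)\,\mathcal I+\varepsilon+\delta .$$
*In every dimension, the conditioned iteration satisfies*
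$$\operatorname{KL}(\widetilde p_N\,\|\,q_N)\le(\alpha-1)\,\mathcal I+\eta R^2/\sigma_{\max}^2 .$$
*If $Q$ is uniform on $M$ centers, it also satisfies $q_N\ge e^{-\eta R^2/\sigma_{\max}^2}M^{1-\alpha}\,\widetilde p_N$ everywhere.*

Thus $O(L(1+\mathcal I)/\epsilon)$ steps and levels give total-variation error $O(\epsilon)$ for (1), provided $\sigma_{\max}\ge R/\epsilon$ and $d\ge Ck^2L^4\log(2/\epsilon)/\epsilon^2$.

### 3.3 Optimality of the exponent

**Proposition 3.4 (Sharpness).**

1. *For every $\eta$, Theorem 2.1 fails if $\alpha$ in (2) is replaced by a smaller positive number. This remains true with any constant prefactor and any fixed positive variance factor in place of $\theta$. The exponent in Theorem 2.2 cannot be reduced either.*
2. *Let $Q=\frac12\delta_0+\frac1{2M}\sum_{i=1}^M\delta_{\mathbf e_i}$, with orthonormal $\mathbf e_i$ and large $M$. Suppose $\sigma_{\min}<(8\log M)^{-1/2}$, and start from $\mathcal N(0,\theta\sigma_{\max}^2I)$. The probability that $x_N$ is at least as close to some $\mathbf e_i$ as to $0$ is at most $M^{-\eta/2}(C\log M)^{4/3}$. This holds for the conditioned iteration, and for (1) in the limit $d\to\infty$.*

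Appendix D gives the proof. In the second example, nearly half of the data mass is lost unless $\eta=O(\log\log M/\log M)$. For our initialization, the linear dependence on $\mathcal I$ is therefore necessary up to a logarithmic factor.

## 4 Conclusion

Large-step ascent on a noise-unconditioned landscape obeys a multiplicative coverage law with an explicit exponent. The same inequality gives sampling accuracy at small steps and protects rare modes at large ones.

The results concern exact scores, a step matched to the grid, and a slightly reduced initial variance. Theorem 2.2 is a high-dimensional statement and does not certify the low-dimensional experiments of Zhou et al. (2026b). When $\eta\mathcal I$ is large, our lower bounds do not imply that most outputs are close to the data. Finally, $\alpha$ is optimal for densities, but we have not shown it to be optimal for the total probability of a basin.

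## Appendix A. The Path Inequality

We allow a perturbation of the posterior, so that one lemma serves both theorems. Given points $x_0,\dots,x_n$ and bounded measurable functions $\chi_0,\dots,\chi_{n-1}$ on $\mathcal X$, define
$$r_j(\mu)=\frac{\|x_j-\mu\|^2}{\sigma_j^2},\qquad P_j=\frac{e^{-r_j/2+\chi_j}}{Z_j}\,Q\quad(j<n),\qquad P_*\propto e^{-\gamma r_n/2}\,Q .$$
Here $Z_j$ is the normalizing constant, and $\mathbb E_j,\mathbb E_*$ denote the corresponding expectations. Put
$$m_j=\mathbb E_j\mu,\qquad A_j=\frac{\mathbb E_j\|\mu-m_j\|^2}{\sigma_j^2},\qquad B_j=\frac{\|x_j-m_j\|^2}{\sigma_j^2}.$$

**Lemma A.1.** *If $x_{j+1}=\gamma x_j+\eta m_j$ for all $j<n$, then*
$$\log\widetilde p_0(x_0)-dn\log\gamma-a\sum_{j<n}A_j\ \ge\ \log\underline p_n(x_n)-\frac{\eta R^2}{\sigma_{\max}^2}-\alpha\,\mathcal E,$$
*where*
$$\mathcal E=\mathbb E_0\chi_0+\sum_{j=1}^{n-1}\mathbb E_j(\chi_j-\chi_{j-1})-\mathbb E_*\chi_{n-1}.$$

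*Proof.* Let $\Phi_j=\log Z_j+\eta B_j/2$. For every $z\in\mathbb R^d$,
$$\frac{x_j-z}{\sigma_j}=\gamma\,\frac{x_{j+1}-z}{\sigma_{j+1}}+\eta\,\frac{x_j-m_j}{\sigma_j}.$$
Since $\gamma+\eta=1$, convexity of the squared norm gives
$$r_j(z)\le\gamma\,r_{j+1}(z)+\eta B_j.\tag{A.1}$$

**Interior steps.** Let $j\le n-2$. Taking $z=m_{j+1}$ in (A.1) yields
$$\mathbb E_{j+1}r_j=r_j(m_{j+1})+\gamma^2A_{j+1}\le\gamma B_{j+1}+\eta B_j+\gamma^2A_{j+1}.$$
Also $\mathbb E_{j+1}r_{j+1}=A_{j+1}+B_{j+1}$. Write $Z_j/Z_{j+1}$ as an expectation under $P_{j+1}$. Jensen's inequality gives
$$\log Z_{j+1}-\log Z_j\le\tfrac12\mathbb E_{j+1}(r_j-r_{j+1})+\mathbb E_{j+1}(\chi_{j+1}-\chi_j).$$
Combine these estimates and use $a=\alpha(1-\gamma^2)/2$:
$$aA_{j+1}\le\alpha(\Phi_j-\Phi_{j+1})+\alpha\,\mathbb E_{j+1}(\chi_{j+1}-\chi_j).\tag{A.2}$$

**The last step.** Apply (A.1) inside the integral defining $Z_{n-1}$, followed by Jensen's inequality:
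$$\Phi_{n-1}\ge\log\int e^{-\gamma r_n/2+\chi_{n-1}}\,dQ\ge\log\int e^{-\gamma r_n/2}\,dQ+\mathbb E_*\chi_{n-1}.\tag{A.3}$$

**The first step.** Let $H=\operatorname{KL}(P_0\|Q)\ge0$. Then $\log Z_0=-(A_0+B_0)/2+\mathbb E_0\chi_0-H$. Since $\alpha\gamma=1/\theta$,
$$aA_0+\alpha\Phi_0=-\frac{A_0+B_0}{2\theta}-\alpha H+\frac{\eta A_0}{2\theta}+\alpha\,\mathbb E_0\chi_0 .$$
Jensen's inequality under $P_0$ gives $\log\int e^{-r_0/(2\theta)}dQ\ge-(A_0+B_0)/(2\theta)-H$. Moreover, $\alpha\ge1$, $2\theta\ge1$ and $A_0\le R^2/\sigma_{\max}^2$. Therefore
$$aA_0+\alpha\Phi_0\le\log\int e^{-r_0/(2\theta)}\,dQ+\frac{\eta R^2}{\sigma_{\max}^2}+\alpha\,\mathbb E_0\chi_0.\tag{A.4}$$

Sum (A.2) and insert (A.3) and (A.4). The claim follows from $\sigma_n=\gamma^n\sigma_0$ and
$$\widetilde p_0(x_0)=\frac{\int e^{-r_0/(2\theta)}dQ}{(2\pi\theta\sigma_0^2)^{d/2}},\qquad \underline p_n(x_n)=\frac{\big(\int e^{-\gamma r_n/2}dQ\big)^\alpha}{(2\pi\theta\sigma_n^2)^{d/2}}.\qquad\square$$

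*Proof of Theorem 2.1.* The Jacobian of step $j$ is $\gamma(I+aS_j)$, where $S_j=\operatorname{Cov}_{P_j}(\mu)/\sigma_j^2\succeq0$ and $\chi_j=0$. The step is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. Its determinant is at most $\gamma^de^{aA_j}$. Change variables and apply Lemma A.1 with $\mathcal E=0$. $\square$

## Appendix B. Ascent Without Noise Conditioning

Assume the hypotheses of Theorem 2.2. In particular, $d/k$ exceeds a large universal constant.

### B.1 The multi-scale kernel

Put $h=\log(1/\gamma)\le\log2$ and $\mathcal T_j=\{2h(i-j):0\le i\le N\}$. For $0\le j\le N$, this is a set of consecutive multiples of $2h$ containing $0$. Define
$$\kappa_j(r)=\log\sum_{t\in\mathcal T_j}e^{dt/2-re^t/2},\qquad \omega_j(r)=-2\kappa_j'(r).$$
For every $j$, the point $\bar\mu(x)$ is the mean of the distribution proportional to $\exp(\kappa_j(\|x-\mu\|^2/\sigma_j^2))\,Q(d\mu)$. Conditioning on the level corresponds to $\omega_j\equiv1$.

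**Lemma B.1.** *The function $\omega_j(r)$ is nonincreasing in both $j$ and $r$. Moreover,*
$$\omega_j(r)\ge\frac{cd}{\max\{d,r\}}\quad(r\ge0),\qquad |\omega_j(r)-1|\le C\left(\frac1{\sqrt d}+\frac{|r-\theta d|}{d}\right)\quad(r\ge d/2).$$

*Proof.* Write $\xi=r/d$ and $f(t)=t-\xi(e^t-1)$. Then $\omega_j(r)$ is the mean of $e^t$ under weights proportional to $e^{df(t)/2}$ on $\mathcal T_j$. Its derivative in $r$ is $-\operatorname{Var}(e^t)/2$. Increasing $j$ removes the largest grid point and adds a new smallest one. This proves both monotonicity claims.

**Lower bound.** By monotonicity, assume $\xi\ge1$. We have $f'\ge1/2$ to the left of $t_0=-\log(2\xi)<0$. Choose a multiple $\Delta$ of $2h$ in $[1,3]$. Translation by $\Delta$ maps $\mathcal T_j\cap(-\infty,t_0-\Delta]$ into $\mathcal T_j$ and multiplies each weight by at least $e^{d/4}\ge2$. That set therefore has probability at most $1/2$. Hence $\omega_j(r)\ge e^{t_0-3}/2$.

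**Concentration.** The case $\xi>2$ follows from the case $\xi=2$ and monotonicity. For $\xi\in[1/2,2]$, put $s=\max\{16|\xi-\theta|,d^{-1/2}\}$. Let $\Delta$ be the least multiple of $2h$ that is at least $s$. Then $2h\le\Delta\le22$.

Since $\theta\ge\sqrt\gamma$,
$$\log(1/\xi)\le h/2+2|\xi-\theta|\le3\Delta/8 .$$
Together with $e^\Delta-1\ge\Delta e^{\Delta/2}$, this gives $f(\Delta)\le-\Delta^2/8$. The bounds $\xi\le1+\Delta/16$ and $1-e^{-\Delta}\le\Delta/(1+\Delta/2)$ give $f(-\Delta)\le-c\Delta^2$.

The function $f$ is concave and $f(0)=0$. Translating grid points toward the origin by $\ell\Delta$ therefore shows that
$$\mathbb P[|t|\ge\ell\Delta]\le2e^{-c\ell d\Delta^2}\qquad(\ell=1,2,\dots).$$
Grid points with $|t|<\Delta$ satisfy $|t|<s$. Since $d\Delta^2\ge1$ and $d$ is large,
$$\mathbb E|e^t-1|\le Cs+\sum_{\ell\ge1}2(\ell+1)\Delta\,e^{(\ell+1)\Delta-c\ell d\Delta^2}\le Cs+C\Delta e^{-c'd\Delta^2}\le C's.\qquad\square$$

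**Lemma B.2.** *Suppose $0\in\mathcal X$. Fix $y\in\mathbb R^d$ and $0\le j\le N$, and write $r(\mu)=\|y-\mu/\sigma_j\|^2$. Under either $P\propto e^{\kappa_j(r)}Q$ or $P\propto e^{-\gamma r/2}Q$,*
$$\big\|(r-\|y\|^2)_+\big\|_{L^4(P)}\le Ck\,(1+\|y\|^2/d).$$

*Proof.* Put $\bar r=(\|y\|+d^{-1/2})^2$ and $b=\max\{d,\bar r\}$. The definition of $k$ gives $Q[r\le\bar r]\ge e^{-k}$. Both kernels satisfy the lower bound in Lemma B.1. Integrating that bound yields
$$P[r\ge\bar r+t]\le e^k(1+t/b)^{-cd}\qquad(t\ge0).$$
Thus $\log(1+(r-\bar r)_+/b)$ is stochastically dominated by $(k+Y)/(cd)$, where $Y$ is a standard exponential variable. Since $d\ge Ck$, we obtain $\|(r-\bar r)_+\|_4\le Ckb/d$. Finally, both $b/d$ and $\bar r-\|y\|^2$ are at most $C(1+\|y\|^2/d)$. $\square$

### B.2 Typical target points

Set
$$\lambda=\sqrt{\log(2/\delta)},\qquad K=kL,\qquad \varrho=\frac\lambda{\sqrt d}+\frac Kd .$$
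Call $g\in\mathbb R^d$ *typical for* $\mu_0\in\mathcal X$ if
$$\big|\|g\|^2-\theta d\big|\le C\lambda\sqrt d,\qquad |\langle g,\mu-\mu_0\rangle|\le C\big(\sqrt k\,\|\mu-\mu_0\|+\sigma_{\min}\big)\quad\text{for all }\mu\in\mathcal X.\tag{B.1}$$
The first condition implies $0.7d\le\|g\|^2\le2d$.

A vector $g\sim\mathcal N(0,\theta I)$ is typical with probability at least $1-\delta$. The first condition is the chi-squared concentration inequality. For the second, choose a maximal subset of $\mathcal X$ with pairwise distances greater than $2\sigma_{\min}/\sqrt d$. It has at most $e^k$ points. A Gaussian union bound proves the condition on this net, and $\|g\|\le\sqrt{2d}$ extends it to $\mathcal X$.

Define the compact set
$$E_n=\{\mu_0+\sigma_ng:\ \mu_0\in\mathcal X,\ g\text{ typical for }\mu_0\}.$$

### B.3 Following a trajectory backward

Fix any trajectory of (1) ending at $x_n=\mu_0+\sigma_ng$, with $g$ typical for $\mu_0$. Translate coordinates so that $\mu_0=0$. This changes none of the quantities in Lemma A.1. Let $P_j\propto e^{\kappa_j(r_j)}Q$, and write
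$$y_j=\frac{x_j}{\sigma_j},\qquad \nu_j=\frac\mu{\sigma_j},\qquad u_j=\mathbb E_j\nu_j,\qquad W_j=K+\|\nu_j\|^2,\qquad r_*=\|g\|^2 .$$
Then $y_{j+1}=y_j+au_j$, $y_n=g$ and $r_j=\|y_j-\nu_j\|^2$.

**Lemma B.3.** *For $0\le j\le n$ and $\mu\in\mathcal X$,*
$$|\langle y_j,\nu_j\rangle|\le CW_j,\qquad -CK\le r_j-r_*\le CW_j .$$
*Moreover, $\|W_j\|_{L^4(P_j)}\le CK$ for $j<n$, and $\|W_n\|_{L^4(P_*)}\le CK$.*

*Proof.* We telescope squared distances to a fixed comparison point, as in the analysis of online gradient descent (Zinkevich, 2003). Put $D_j=\|y_j-g\|^2$ and $e_j=\mathbb E_j\|\nu_j\|^2$. Lemma B.2 and (B.1) give
$$e_j-2\langle y_j,u_j\rangle\le Ck(1+D_j/d),\qquad 2|\langle g,u_j\rangle|\le e_j/2+Ck .$$
Since $D_{j+1}\ge D_j+2a\langle y_j-g,u_j\rangle$, it follows that
$$D_j+\tfrac a2e_j\le D_{j+1}+Cak(1+D_j/d).$$
Sum backward from $D_n=0$, using $an\le2L$. The hypothesis $d\ge CK$ absorbs the terms containing $D_j/d$. We obtain
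$$\max_jD_j+a\sum_{j<n}e_j\le CK .$$
Consequently,
$$\big|\|y_j\|^2-r_*\big|\le D_j+2a\sum_{i=j}^{n-1}|\langle g,u_i\rangle|\le CK,\qquad |\langle y_j,\nu_j\rangle|\le C(\sqrt K\|\nu_j\|+1).$$
These imply $\|\nu_j\|^2/2-CK\le r_j-r_*\le CW_j$. In particular, $W_j\le CK+2(r_j-\|y_j\|^2)_+$. Lemma B.2 now gives the moment bounds. $\square$

We record two consequences. First, $\|u_j\|^2+|\langle y_j,u_j\rangle|\le CK$. Second, $r_*-CK\ge d/2$, so Lemma B.1 gives, for every level $i$,
$$|\omega_i(s)-1|\le C\varrho\,\frac{W_j}K,\qquad \frac{cK}{W_j}\le\omega_i(s)\le C\qquad\text{whenever }r_*-CK\le s\le r_*+CW_j.\tag{B.2}$$

### B.4 Proof of Theorem 2.2

**The posterior perturbation.** Define
$$X_j(r)=\frac12\int_{r_*}^r(1-\omega_j(s))\,ds,\qquad \chi_j=X_j(r_j).$$
The functions $-r/2+X_j(r)$ and $\kappa_j(r)$ differ by a constant. Hence Lemma A.1 applies to the trajectory above. We bound its error $\mathcal E$.

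By (B.2), $|\chi_j|\le C\varrho W_j^2/K$. Since $W_{n-1}\le W_n$, the first and last terms of $\mathcal E$ are each at most $C\varrho K$. Split each remaining term as
$$\chi_j-\chi_{j-1}=\big[X_{j-1}(r_j)-X_{j-1}(r_{j-1})\big]+\big[X_j(r_j)-X_{j-1}(r_j)\big].$$

For the first bracket, use
$$y_j-\nu_j=(y_{j-1}-\nu_{j-1})+a(u_{j-1}-\nu_{j-1}).$$
Expanding the square and applying Lemma B.3 gives $|r_j-r_{j-1}|\le CaW_j$. By (B.2), the bracket has expectation at most $Ca\varrho K$. Its sum over $j$ is at most $C\varrho KL$.

The second bracket equals $\frac12\int_{r_*}^{r_j}(\omega_{j-1}-\omega_j)$, and the integrand is nonnegative. By the fourth-moment bound, its expectation is at most
$$\frac12\int_0^\infty(\omega_{j-1}-\omega_j)(r_*+t)\,\min\{1,(CK/t)^4\}\,dt .$$
The sum over $j$ telescopes inside the integral. Lemma B.1 bounds it by
$$C\int_0^\infty\left(\frac\lambda{\sqrt d}+\frac td\right)\min\{1,(CK/t)^4\}\,dt\le C\varrho K .$$
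Altogether,
$$\mathcal E\le C\varrho KL.\tag{B.3}$$

**The Jacobian.** Let $T(x)=\gamma x+\eta\bar\mu(x)$. At $x_j$, drop the index and write $\omega=\omega_j(r_j)$ and $v=u-y$. Differentiating the posterior mean gives
$$D\bar\mu=\mathbb E\big[\omega(\nu-u)(\nu-y)^\top\big]=S+bv^\top,$$
where
$$S=\mathbb E\big[\omega(\nu-u)(\nu-u)^\top\big]\succeq0,\qquad b=\mathbb E\big[(\omega-1)(\nu-u)\big].$$
With $z=(I+aS)^{-1}v$, the matrix determinant lemma yields
$$\det DT=\gamma^d\det(I+aS)\,\big(1+a\langle z,b\rangle\big).$$
Lemma B.3 and (B.2) imply
$$\operatorname{tr}S\le A_j+C\varrho K,\qquad z^\top Sz\le v^\top Sv\le CK^2,\qquad \mathbb E\frac{(\omega-1)^2}{\omega}\le C\varrho^2 .$$
By Cauchy–Schwarz,
$$|\langle z,b\rangle|\le\left(\mathbb E\frac{(\omega-1)^2}{\omega}\right)^{1/2}(z^\top Sz)^{1/2}\le C\varrho K .$$
Therefore
$$|\det DT(x_j)|\le\gamma^d\exp(aA_j+Ca\varrho K).\tag{B.4}$$

**Change of variables.** Combining Lemma A.1, (B.3) and (B.4), every trajectory ending in $E_n$ satisfies
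$$\widetilde p_0(x_0)\ge e^{-\varepsilon}\,\underline p_n(x_n)\,|\det DT^n(x_0)|.$$
The map $T$ need not be injective, but it is surjective. Indeed, $x\mapsto(x'-\eta\bar\mu(x))/\gamma$ is continuous and bounded, so Brouwer's theorem gives a fixed point for every $x'$. By Sard's theorem, almost every point is a regular value of $T^n$. The area formula gives
$$\mathbb P[x_n\in U]\ge\int_{U\cap E_n}\ \sum_{x_0:\,T^n(x_0)=x}\frac{\widetilde p_0(x_0)}{|\det DT^n(x_0)|}\,dx\ge e^{-\varepsilon}\int_{U\cap E_n}\underline p_n(x)\,dx.\qquad\square$$

## Appendix C. Coverage and Sampling Accuracy

Let $\Pi_x\propto\psi_n(x-\mu)Q(d\mu)$. Jensen's inequality gives
$$\underline p_n(x)=\widetilde p_n(x)\left(\mathbb E_{\Pi_x}\Big(\frac{d\Pi_x}{dQ}\Big)^{1/\alpha-1}\right)^{\alpha}\ge\widetilde p_n(x)\,e^{-(\alpha-1)\operatorname{KL}(\Pi_x\|Q)}.\tag{C.1}$$

*Proof of Corollary 3.1.* For a finite mixture, iteration (1) with a constant step in $(0,2)$ converges to a stationary point from every start (Zhou et al., 2026b, Appendix F). Since $\underline p_N(x)\ge M^{-\alpha}\psi_N(x-\mu)$, Theorem 2.2 and the definition of $E_N$ show that $x_N\in\mathbb B(\mu,\sigma_{\min}\sqrt{2d})$ with at least the stated probability.

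For $x$ in this ball, every other center $\mu'$ has $r=\|x-\mu'\|^2/\sigma_{\min}^2\ge6d$. By Lemma B.1, its posterior weight is at most $(r/2d)^{-cd}$. Here $\log M\le k$, so
$$\|\bar\mu(x)-\mu\|\le\sigma_{\min}M\sup_{r\ge6d}2\sqrt r\,(r/2d)^{-cd}\le\sigma_{\min}.$$
The ball is therefore invariant. The limit satisfies $x_\infty=\bar\mu(x_\infty)$, so it lies within $\sigma_{\min}$ of $\mu$. $\square$

*Proof of Corollary 3.2.* **Arrival.** Let $x\in E_n$, and let $\mu'$ be a nearest point of $\mathcal X$. Then $\|x-\mu'\|\le\sigma_n\sqrt{2d}$. Integrating over $\mathbb B(\mu',\sigma_n/\sqrt d)$ gives
$$\widetilde p_n(x)\ge e^{-k(\sigma_n)-3}\max_{\mu\in\mathcal X}\psi_n(x-\mu).$$
Hence $\operatorname{KL}(\Pi_x\|Q)\le k(\sigma_n)+3$. For any $r>0$, the points of $E_n$ within $\sigma_n\sqrt{2d}$ of $U^{-r}$ have $\widetilde p_n$-mass at least $(1-\delta)Q(U^{-r})$. By Theorem 2.2 and (C.1), it remains to prove that $\|x_N-x_n\|\le C\sigma_n\sqrt{dL}$ whenever $x_n\in E_n$.

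**Retention.** Define
$$V(x)=\frac1{N+1}\sum_i\int\sigma_i^{2-d}e^{-\|x-\mu\|^2/(2\sigma_i^2)}Q(d\mu),\qquad s(x)^2=V(x)^{-2/(d-2)} .$$
Let $\beta$ be the mean of $\sigma_i^{-2}$ under the normalized integrand, and put $v=\bar\mu(x)-x$. The mean of $\sigma_i^{-2}(\mu-x)$ is $\beta v$. Jensen's inequality gives
$$\log V(x)\le\frac{d-2}2\log\beta-\frac{\beta\|v\|^2}2,\qquad \log\frac{V(x+\eta v)}{V(x)}\ge\eta\theta\beta\|v\|^2 .$$
The second bound is the ascent inequality of Zhou et al. (2026b). The first says that $\beta\|v\|^2\le(d-2)\log(\beta s^2)$. Thus $\beta s^2\ge1$ and $\|v\|^2\le(d-2)s^2$. It follows that
$$s(x+\eta v)^2\le s^2\exp\left(-\frac{\eta\|v\|^2}{(d-2)s^2}\right)\le s^2-\frac{\eta\|v\|^2}{2d}.$$
Summing from step $n$ and applying Cauchy–Schwarz gives $\|x_N-x_n\|^2\le2dL\,s(x_n)^2$. On $E_n$, we have $V\ge\sigma_n^{2-d}e^{-k-2d}/(N+1)$, so $s(x_n)\le C\sigma_n$. $\square$

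*Proof of Corollary 3.3.* The $\widetilde p_N$-average of $\operatorname{KL}(\Pi_x\|Q)$ is $\mathcal I$. Theorem 2.1 and (C.1) give the Kullback–Leibler bound. They also give the pointwise bound, because $\operatorname{KL}(\Pi_x\|Q)\le\log M$ for an empirical measure.

For (1), both distributions dominate the measure with density
$$\mathbf 1_{E_N}(x)\,\widetilde p_N(x)\,e^{-\varepsilon-(\alpha-1)\operatorname{KL}(\Pi_x\|Q)}.$$
Its mass is at least $1-\delta-\varepsilon-(\alpha-1)\mathcal I$, which proves the total-variation bound.

To bound $\mathcal I$, restrict the mixture $\widetilde p_N$ to $\mathbb B(\mu,\sigma_{\min}/\sqrt d)$. Convexity gives $\operatorname{KL}(\psi_N(\cdot-\mu)\|\widetilde p_N)\le k(\sigma_{\min})+1/(2\theta d)$. Average over $\mu$. $\square$

*Proof of (3).* Put $\ell=-\log\mathbb P_{\rm Gauss}(E)$ and $b=R/\sigma_{\max}$. The claim is immediate if $\sqrt\ell\le b$. If $\ell=\infty$, both probabilities vanish. Otherwise, consider a Gaussian start shifted by $\mu\in\mathcal X$. Hölder's inequality and $2\theta\ge1$ give
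$$\mathbb P_\mu(E)\le\exp\big(-(1-s)\ell+b^2(1-s)/s\big)\qquad(0<s<1).$$
Taking $s=b/\sqrt\ell$ gives $\mathbb P_\mu(E)\le e^{-(\sqrt\ell-b)^2}$. Average over $\mu\sim Q$. $\square$

## Appendix D. Solvable Models and Sharpness

We prove Proposition 3.4. Write $b_j=1/\sigma_j$, so that $b_{j+1}-b_j=ab_j$.

**A light atom inside a symmetric cloud.** Fix $\sigma_{\max}=1$ and a variance factor $\theta'>0$. For a large integer $J$, set $N=J+1$ and $w=\exp(-b_J^2/2-b_J)$. Give the origin mass $w$, and divide the remaining mass equally among $\pm\mathbf e_1,\dots,\pm\mathbf e_d$.

By symmetry, the origin is fixed by every conditioned step. At the origin, the cloud has posterior probability
$$\pi_j=\frac{(1-w)e^{-b_j^2/2}}{w+(1-w)e^{-b_j^2/2}},$$
and $S_j=\pi_jb_j^2I/d$. As $J\to\infty$, we have $\pi_j\to1$ uniformly for $j\le J$. The initial density is at most $(2\pi\theta'\sigma_0^2)^{-d/2}$. Therefore
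$$(2\pi\theta'\sigma_N^2)^{d/2}q_N(0)\le\prod_{j=0}^J\left(1+\frac{a\pi_jb_j^2}d\right)^{-d}\xrightarrow[d\to\infty]{}\exp\Big(-a\sum_{j=0}^J\pi_jb_j^2\Big).$$
Moreover,
$$a\sum_{j=0}^J\pi_jb_j^2=(1+o(1))\frac{ab_J^2}{1-\gamma^2}=(\alpha+o(1))\log\frac1w .$$
The power mean of order $1/\alpha'$ at the origin is at least $w^{\alpha'}(2\pi\theta'\sigma_N^2)^{-d/2}$. If $\alpha'<\alpha$, its ratio to $q_N(0)$ is unbounded. This proves the first assertion for Theorem 2.1.

**A heavy atom beside orthogonal points.** Consider the distribution in the second assertion. Fix $i$ and put $z_j=\langle x_j,\mathbf e_i\rangle/\sigma_j$. The increment of $z_j$ is $ab_j$ times the posterior weight of $\mathbf e_i$. Comparing this weight with that of the origin gives
$$0\le z_{j+1}-z_j\le\frac{ab_j}M\,e^{b_jz_j-b_j^2/2}.$$
For $t\ge2$,
$$\sum_jab_je^{-(b_j-t)^2/2}\le C_0t$$
with a universal $C_0$. Indeed, the terms with $b_j\le2t$ sum to at most $4t$, and the others sum to at most $\int_0^\infty e^{-b^2/32}db$.

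Choose $t$ with $C_0t^2e^{t^2/2}=M$. As long as $z_j\le t$, the accumulated increment is at most $1/t$. By induction, $z_0\le t-1/t$ implies $z_N\le t$, and hence $\langle x_N,\mathbf e_i\rangle\le t\sigma_{\min}<1/2$. Since $z_0\sim\mathcal N(0,\theta)$,
$$\mathbb P\big[\langle x_N,\mathbf e_i\rangle\ge1/2\big]\le e^{-(t^2-2)/(2\theta)}\le\left(\frac{C\log M}M\right)^{1/\theta}.$$
Sum over $i$ and use $1+\eta/2\le1/\theta\le4/3$.

**Transfer to the fixed landscape.** Fix either example, with variance factor $\theta$, and append zero coordinates to the data. Under (1), the appended part $y_\perp$ of $x_j/\sigma_j$ does not depend on $j$. As $d\to\infty$, we have $\|y_\perp\|^2/d\to\theta$ in probability. Lemma B.1 gives
$$\kappa_j(\|y_\perp\|^2+t)-\kappa_j(\|y_\perp\|^2)\longrightarrow-t/2$$
in probability, uniformly for bounded $t\ge0$. The original coordinates of (1) therefore converge in distribution to the conditioned iteration. The event in the second assertion is closed, so its bound transfers.

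Finally, suppose Theorem 2.2 held with some $\alpha'<\alpha$. Since $\underline p_N$ only increases as the exponent decreases, we may assume $\alpha'\ge1$, so that the power mean is at most $\widetilde p_N$. It factors into its value in the original coordinates and a Gaussian density in the appended ones. Integrate out the latter, let $d\to\infty$, and then let $\delta\to0$. This gives the inequality of Theorem 2.1 with exponent $\alpha'$ almost everywhere, and by continuity at the origin. The first example rules this out. $\square$
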